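# Two-Pass Bucket Schemes for the M Best Distinct Costs over Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the time needed to find the m best *distinct* costs of a min-sum graphical model. Ties can make the best-first implementation of bucket elimination quadratic in m, and top-k convolution lowers the exponent to 4/3. We describe *elim-m-dist*, a two-pass algorithm whose messages are incomplete but whose output is exact. Given a model with n variables, r functions, domain size k and an ordering of induced width w, it takes time $\tilde O((nm+r)k^{w+1})$. It is deterministic for integer costs, and succeeds with high probability for real costs on a real RAM. For integer costs, a randomized extension gives the number of solutions of each of these costs, or their probability, with the same expected number of arithmetic operations. Under the Strong Exponential Time Hypothesis, for every fixed $k\ge2$, the product $nk^wm$ cannot be improved by a polynomial factor.

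## 1 Introduction

There are two ways to ask for the m best outcomes of an optimization problem. One may want m assignments, allowing equal costs, or one may want m different costs. When a model has many ties the first list is uninformative, since all of its members may be optimal. The second list shows how far the optimum is from the next level, and what the following levels are.

Flerova, Rollon and Dechter [13] formulated the second task over a semiring whose elements are sets of at most m valuations. Their algorithm *elim-m-opt* is bucket elimination over this semiring. Its analysis assigns $O(m\log m)$ time to combining two sets, by counting one step of a best-first search per output value. The count is accurate if repeated costs are listed separately, or if no two sums coincide. For distinct costs the search can take $\Omega(m^2)$ steps.

This raises the question that we answer here: *what do ties cost?* The combination operator of the semiring is known in another literature as Boolean top-k convolution. Bringmann and Nakos [6] compute it in time $\tilde O(m^{4/3})$, and prove that their method cannot reach near-linear time. Substituting their routine gives $\tilde O((nm^{4/3}+r)k^{w+1})$. Among bounds near-linear in the size of the bucket tables, this is the best we can derive from published work.

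We show that the exact operator is unnecessary. It suffices to produce a sum $a+b$ whenever $a+2b$ is at most the m-th smallest sum, and this can be done in near-linear time. An upward pass with the weaker operator finds, for each subproblem, all costs up to half of its m-th best, measured from its optimum. Wherever a solution splits into two independent parts, the cheaper part is in this half. A downward pass therefore adds the cheaper part in one step and continues into the more expensive one.

We obtain three results.

- The m best distinct costs can be found in time $\tilde O((nm+r)k^{w+1})$, and in time $\tilde O(Nm)$ on an acyclic AND/OR graph of size N. The algorithm is deterministic for integer costs and randomized for real costs (Theorems 3 and 4).
- For integer costs, the total weight of the solutions on each of these levels can be computed over any commutative ring, with the same expected number of operations (Theorem 5).
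- Under the Strong Exponential Time Hypothesis (SETH) and for fixed k, time $(nk^wm)^{1-\varepsilon}$ is impossible, whatever fixed powers of n the quantities $k^w$ and m are, provided that m grows polynomially (Theorem 7). In contrast, when repetitions are allowed, the terms in $k^w$ and in m are added rather than multiplied [18, 12].

Section 2 gives background and Section 3 introduces the new operator. Sections 4 and 5 present the algorithms for costs and for weights. Section 6 contains the lower bound, Section 7 discusses earlier work, and Section 8 concludes.

## 2 Background

### 2.1 Graphical Models and the m-best Task

A *graphical model* has variables $X_1,\dots,X_n$ with domains of size at most k, and functions $f_1,\dots,f_r$ given as tables with entries in $\mathbb R\cup\{\infty\}$. The cost of a complete assignment x is $C(x)=\sum_j f_j(x)$. A *solution* is an assignment of finite cost. We assume that one exists and write $C^*$ for the optimum. Max-product problems take this form when their entries are given as negative logarithms. The input includes a variable ordering of induced width at most w, which determines the buckets and the bucket tree [8].

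For sets of numbers, $A+B=\{a+b: a\in A,\ b\in B\}$ and $c+A=\{c\}+A$.

**Definition 1 (m-best task [13]).** *For a finite set S, let $Sorted^m(S)$ consist of its m smallest elements, or of all of S if $|S|<m$. The m-best task is to compute $Sorted^m$ of the set of solution costs.*

Let $\tau(S)$ be the m-th smallest element of S, with $\tau(S)=\infty$ if $|S|<m$. Thus $Sorted^m(S)=\{s\in S:s\le\tau(S)\}$. We will repeatedly use the implication

$$c+S\subseteq T\quad\Longrightarrow\quad\tau(T)\le c+\tau(S).\tag{1}$$

### 2.2 AND/OR Graphs

It is convenient to have one node for each table entry computed by bucket elimination.

**Definition 2 (AND/OR graph).** *An AND/OR graph is a directed acyclic multigraph with a root, from which every node is reachable, and a single sink $\top$. Every other node is an OR node, whose outgoing arcs e have finite costs $\delta_e$, or an AND node, which has two outgoing arcs of cost zero. The size N is the number of arcs. The cost sets of the nodes are $S(\top)=\{0\}$ and*

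$$S(g)=\bigcup_{e=(g,h)}\bigl(\delta_e+S(h)\bigr)\ \text{ at an OR node},\qquad S(g)=S(h_1)+S(h_2)\ \text{ at an AND node}.$$

*The graph is* normalized *if all $\delta_e\ge0$ and $0\in S(g)$ for every g.*

A *solution tree* is obtained by unfolding the graph from the root, taking one arc at each OR node and both arcs at each AND node. The set of their costs is $S(root)$, which we abbreviate to S.

Any AND/OR graph can be normalized in linear time. Compute $\mu(g)=\min S(g)$ bottom-up, and replace the cost of each OR arc $e=(g,h)$ by $\delta_e+\mu(h)-\mu(g)$. This subtracts $\mu(g)$ from every element of $S(g)$.

**Proposition 1 (compilation, cf. [9]).** *In time $\tilde O((n+r)k^{w+1})$ one can build a normalized AND/OR graph of size $O(nk^{w+1})$ whose solution trees correspond bijectively to the solutions of the model. The tree of x has $O(n)$ arcs and cost $C(x)-C^*$.*

*Proof.* Let $Y_i$ be the set of earlier neighbors of $X_i$ in the induced graph. Create an OR node $(i,s)$ for each assignment s to $Y_i$, with one arc for each value a of $X_i$. The arc costs the sum, at $(s,a)$, of the original functions in bucket i. It leads to the conjunction of the nodes $(j,(s,a)|_{Y_j})$ over the children j of i in the bucket tree.

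A conjunction of d nodes is $\top$ if $d=0$, the node itself if $d=1$, and a chain of $d-1$ AND nodes otherwise. The root is the conjunction of the nodes with $Y_i=\emptyset$. The bucket tree has fewer than n edges, which gives the size bounds. Finally, delete everything that belongs to no solution tree of finite cost, and normalize. □

### 2.3 Computing Sumsets

We work in two settings. In the *integer setting*, all finite costs, including those of partial solutions, are integers of absolute value at most U, where $U\ge2$. In the *real setting*, costs are arbitrary and the machine is a real RAM with exact arithmetic and comparisons. The notation $\tilde O$ hides factors polylogarithmic in $n,r,k^{w+1},N$ and m. In the integer setting it also hides factors polylogarithmic in U.

**Theorem 1 (sumsets [4, 11]).** *For sets $A,B\subseteq\{0,\dots,U\}$, the set $A+B$ can be computed deterministically in time $|A+B|\cdot\mathrm{polylog}(U)$. For finite sets of reals, it can be computed by a Las Vegas algorithm on a real RAM in expected time $|A+B|\cdot\mathrm{polylog}(|A+B|)$.*

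These routines compute the whole sumset, which can have $m^2$ elements when $|A|=|B|=m$.

## 3 The Lopsided Combination Operator

The combination operator of [13] is $Sorted^m(A+B)$. Best-first search computes it by removing pairs $(a,b)$ from a queue in order of their sums. The successors of a pair are obtained by advancing one of its two coordinates.

**Example 1.** Let $A=B=\{0,\dots,m-1\}$. The search removes all $m(m-1)/2$ pairs of sum at most $m-2$ before it reaches the m-th distinct value. If m is a power of two, each of these sets is generated by just $\log_2m$ binary variables.

Discarding tied pairs is not a remedy. For $A=\{0,1,10\}$ and $B=\{0,1,100\}$, the six best sums are $0,1,2,10,11,100$. The pairs $(1,0)$ and $(0,1)$ are tied. Discarding the first loses 10, and discarding the second loses 100.

**Definition 3 (lopsided combination).** *Let A and B be sets of at most m non-negative numbers each. A lopsided combination of A and B is a set $Z\subseteq A+B$ with $|Z|\le m$ such that, for all $a\in A$ and $b\in B$,*

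$$a+2b\le\tau(A+B)\quad\Longrightarrow\quad a+b\in Z.$$

*We write $A\ltimes B$ for any such set.*

The factor 2 leaves a gap between the pairs that must be examined and the pairs whose sum is too large. We fit rectangles into this gap.

**Definition 4 (t-partition).** *Given a number t, partition $A\cap[0,t]$ into $A_1,A_2,\dots$ as follows. Let $\rho_j$ be the largest value of $t-a$ among the elements not yet assigned. Let $A_j$ consist of the unassigned elements with $t-a\ge2\rho_j/3$.*

By construction, $2\rho_j/3\le t-a\le\rho_j$ for $a\in A_j$, and $\rho_{j+1}<2\rho_j/3$.

**Lemma 1 (cover).** *Let $B_j=B\cap[0,\rho_j/2]$ and $R(t)=\bigcup_j(A_j+B_j)$. Then:*

1. *if $a\in A$, $b\in B$ and $a+2b\le t$, then $a+b\in R(t)$;*
2. *$R(t)\subseteq(A+B)\cap[0,t]$;*
3. *$\sum_j|A_j+B_j|\le5|R(t)|$.*

*Proof.* If $a+2b\le t$, then a belongs to some $A_j$, and $b\le(t-a)/2\le\rho_j/2$. This proves part 1. Every $z\in A_j+B_j$ satisfies

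$$\rho_j/6\le t-z\le\rho_j,$$

which proves part 2. For $j'\ge j+5$ we have $\rho_{j'}<(2/3)^5\rho_j\le\rho_j/6$, so the sumsets with indices j and $j'$ are disjoint. Hence no number lies in more than five of them. □

**Theorem 2 (complexity of lopsided combination).** *In the integer setting, a lopsided combination can be computed deterministically in time $\tilde O(m)$. In the real setting, it can be computed in time $\tilde O(m\log(1/\eta))$ with error probability at most $\eta$, for any $0<\eta\le1/2$.*

*Proof.* Call t *low* if $|R(t)|\le m$, and *high* otherwise. We compute $R(t)$ by applying Theorem 1 to each pair $(A_j,B_j)$ with $B_j\ne\emptyset$. For these pairs $|A_j|,|B_j|\le|A_j+B_j|$. By Lemma 1(3), the time is $\tilde O(m+|R(t)|)$.

In the integer setting there is therefore a time limit $\tilde O(m)$ within which the computation ends for every low t. Running it up to this limit decides whether t is low, and produces $R(t)$ if it is.

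Let $t_1\le\dots\le t_q$ be the $q=|A||B|$ numbers $a+2b$, listed with repetitions. Any one $t_i$ can be found in $O(m\log m)$ time without forming the list [15]. Add a low sentinel $t_0=-1$, for which $R(t_0)=\emptyset$, and a sentinel $t_{q+1}$ that is high by convention. Bisection on the indices, keeping a low left end and a high right end, finds an i with $t_i$ low and $t_{i+1}$ high. This takes $O(\log q+1)$ tests and does not require $|R(t)|$ to be monotone.

Return $Z=R(t_i)$, a subset of $A+B$ of size at most m. If $i=q$, then $Z=A+B$ by Lemma 1(1). Otherwise, by Lemma 1(2), $A+B$ has at least $m+1$ elements that are at most $t_{i+1}$. Thus $\tau(A+B)<t_{i+1}$. Any pair with $a+2b\le\tau(A+B)$ then has $a+2b\le t_i$, and its sum is in Z.

In the real setting, take as the limit twice the bound on the expected time for low t. A low t then exceeds the limit with probability at most 1/2. Declare t high only if a run finishes with more than m elements, or if $\lceil\log_2((q+1)/\eta)\rceil$ independent runs all exceed the limit. A union bound over the tests completes the proof. □

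## 4 Two-Pass Elimination for the m-best Task

### 4.1 The Algorithm Definition

Algorithm 1 stores two sets of size at most m at each node g. The set $\lambda(g)$ holds costs of the subproblem below g. The set $\pi(g)$ holds costs of partial solution trees in which only one occurrence of g remains to be expanded.

**Algorithm 1** elim-m-dist

```
Input:  a normalized AND/OR graph; an integer m.
Output: Sorted^m(S).

Upward: λ(⊤) ← {0}
  for each node g ≠ ⊤, children before parents:
     OR node:   λ(g) ← Sorted^m( union of δ_e + λ(h) over arcs e = (g,h) )
     AND node:  λ(g) ← λ(h1) ⋉ λ(h2)

Downward: π(root) ← {0}
  for each node g, parents before children:
     if g ≠ root:  π(g) ← Sorted^m( union of the messages sent to g )
     OR node:   send δ_e + π(g) to h, for each arc e = (g,h)
     AND node:  send π(g) ⋉ λ(h2) to h1, and π(g) ⋉ λ(h1) to h2

Return π(⊤)
```

**Lemma 2 (upward pass).** *For every node g we have $\lambda(g)\subseteq S(g)$. Every $a\in S(g)$ with $2a\le\tau(S(g))$ belongs to $\lambda(g)$.*

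*Proof.* The inclusion is immediate by induction. We prove the second claim by induction from $\top$, where it is trivial.

Let g be an OR node, and write $a=\delta_e+a'$ with $e=(g,h)$ and $a'\in S(h)$. By (1),

$$2\delta_e+2a'\le\tau(S(g))\le\delta_e+\tau(S(h)).$$

Since $\delta_e\ge0$, induction gives $a'\in\lambda(h)$. So a belongs to the union E formed at g. Since $E\subseteq S(g)$, we have $a\le\tau(S(g))\le\tau(E)$, and a is retained.

Let g be an AND node, and write $a=a_1+a_2$ with $a_i\in S(h_i)$. Normalization gives $S(h_i)\subseteq S(g)$. Hence $2a_i\le\tau(S(g))\le\tau(S(h_i))$, and $a_i\in\lambda(h_i)$. Moreover,

$$a_1+2a_2\le2a\le\tau(S(g))\le\tau\bigl(\lambda(h_1)+\lambda(h_2)\bigr).$$

By Definition 3, $a\in\lambda(g)$. □

**Theorem 3 (elim-m-dist correctness).** *On a normalized AND/OR graph, elim-m-dist returns $Sorted^m(S)$, whichever lopsided combinations are used.*

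*Proof.* By induction from the root, every message M sent to a node h satisfies $M+S(h)\subseteq S$, and so

$$\pi(g)+S(g)\subseteq S\quad\text{for all }g.\tag{2}$$

For example, a message from an AND node g to $h_1$ satisfies $M+S(h_1)\subseteq\pi(g)+S(h_2)+S(h_1)=\pi(g)+S(g)$. Since $0\in S(h)$, all messages are subsets of S. By (1), an element of a message that is at most $\tau(S)$ is never removed by $Sorted^m$.

Fix $v\in S$ with $v\le\tau(S)$. Say that v *reaches* g if $v=c+a$ for some $c\in\pi(g)$ and $a\in S(g)$. Clearly v reaches the root. We show that if v reaches $g\ne\top$, then it reaches a child of g.

If g is an OR node, write $a=\delta_e+a'$ with $e=(g,h)$ and $a'\in S(h)$. The number $c+\delta_e\le v$ is sent to h and retained. Hence v reaches h.

If g is an AND node, write $a=a_1+a_2$ with $a_i\in S(h_i)$. The downward rule is symmetric, so assume $a_2\le a_1$. Then

$$c+2a_2\le v\le\tau(S).\tag{3}$$

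By (2) and normalization, $\pi(g)+S(h_2)\subseteq S$. We use this inclusion twice.

- It gives $\tau(S)\le c+\tau(S(h_2))$. By (3), $2a_2\le\tau(S(h_2))$, so $a_2\in\lambda(h_2)$ by Lemma 2.
- It gives $\tau(S)\le\tau(\pi(g)+\lambda(h_2))$. By (3) and Definition 3, $c+a_2\in\pi(g)\ltimes\lambda(h_2)$.

The number $c+a_2\le v$ is thus sent to $h_1$ and retained, and v reaches $h_1$.

Since the graph is acyclic, v reaches $\top$, which means that $v\in\pi(\top)$. So $\pi(\top)$ is a subset of S of size at most m that contains $Sorted^m(S)$. □

### 4.2 An Example

Let $m=4$, and let the root be an AND node with OR children $h_1$ and $h_2$. Their arcs lead to $\top$ and have costs $\{0,3,6\}$ and $\{0,2,7\}$, respectively. The four best costs are $\{0,2,3,5\}$.

In the upward combination at the root, $R(6)=\{0,2,3,6\}$ has four elements, and $R(t)$ has at least five for $t\ge7$. The procedure of Theorem 2 returns $\lambda(root)=\{0,2,3,6\}$. The cost $5=3+2$ is missing, which is allowed because $3+2\cdot2>5$. A single pass would thus give a wrong answer.

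The downward pass sends $\{0\}\ltimes\{0,2,7\}=\{0,2,7\}$ to $h_1$. This message contains 2, the cheaper part of the missing solution. The arc of cost 3 then delivers 5 to $\top$.

### 4.3 The Complexity of *elim-m-dist*

**Theorem 4 (elim-m-dist complexity).** *The m best distinct costs of an AND/OR graph of size N can be found in time $\tilde O(Nm)$. Those of a graphical model, given an ordering of induced width at most w, can be found in time $\tilde O((nm+r)k^{w+1})$. The algorithm is deterministic in the integer setting and correct with high probability in the real setting. For a graphical model, a randomized procedure also finds one solution of each cost within the same expected time.*

*Proof.* In each pass, an OR arc creates one shifted set of size at most m. An AND node needs three lopsided combinations in total. All unions are formed by sorting $O(Nm)$ numbers. The bounds follow from Theorem 2 and Proposition 1. In the real setting, error probability $\eta/(3N)$ per combination gives error probability at most $\eta$ overall, and $\eta$ may be any inverse polynomial in $Nm$. Appendix A describes the recovery of solutions. □

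The value of m need not be known in advance. Running the algorithm for $m=1,2,4,\dots$ produces the first j distinct costs within time $\tilde O(Nj)$, for every j.

The result also applies to mini-buckets. The bound computed by *mbe-m-opt* is the set of m best costs of a relaxed model with one variable per mini-bucket [13, Appendix C]. With $n'$ mini-buckets of at most z variables each, Theorem 4 computes this bound in time $\tilde O((n'm+r)k^z)$.

## 5 The Weights of the m Best Levels

We next ask how many solutions attain each of the m best costs.

**Definition 5 (level weight).** *Suppose that each $f_j$ comes with a table $p_j$ on the same scope, with entries in a commutative ring with identity. The weight of the level v is*

$$W(v)=\sum_{x:\,C(x)=v}\ \prod_jp_j(x).$$

If all entries are 1, then $W(v)$ counts solutions. If the $p_j$ are the tables of a Bayesian network, then $W(v)=\Pr[C=v]$, and we obtain the exact lower tail of an additive cost.

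In Proposition 1, give each OR arc e the product $p_e$ of the corresponding weight entries. Define polynomials in an indeterminate $\xi$ by $F_\top=1$ and

$$F_g=\sum_{e=(g,h)}p_e\xi^{\delta_e}F_h\ \text{ at an OR node},\qquad F_g=F_{h_1}F_{h_2}\ \text{ at an AND node}.$$

Then $W(C^*+v)$ is the coefficient of $\xi^v$ in $F_{root}$. Let $\Delta=\max Sorted^m(S)$. Write $[F]_t$ for the part of F with exponents at most t, and $F\equiv G$ if $[F-G]_\Delta=0$.

Attaching weights to the messages of Algorithm 1 would count some solutions more than once, because a solution can proceed into both children of an AND node. The next identity corrects for this. Its correction term has no exponent above $\Delta$, which makes it cheap to compute.

**Lemma 3 (splitting identity).** *Let $Q,G,H$ be polynomials, and suppose that all exponents of Q are at least $\Delta-\rho$. Put $G'=[G]_{\rho/2}$, $H'=[H]_{\rho/2}$ and $P=[QH']_{\Delta-\rho/2}$. Then*

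$$QGH\equiv P\,G+(QG')\,H-P\,G'.$$

*Proof.* All exponents of $Q(H-H')$ and of $QH'-P$ exceed $\Delta-\rho/2$. The same is true of their sum $QH-P$. All exponents of $G-G'$ exceed $\rho/2$. Hence $(QH-P)(G-G')\equiv0$, and expanding gives the claim. □

**Theorem 5 (level weights).** *In the integer setting, given an ordering of induced width at most w, a Las Vegas algorithm computes the weights of the m best levels in expected time $\tilde O((nm+r)k^{w+1})$, where a ring operation counts as one step.*

The proof is in Appendix B. Exact counts can have $\Theta(n\log k)$ bits, so their bit complexity carries the additional cost of this arithmetic.

## 6 A Matching Lower Bound

SETH states that for every $\varepsilon>0$ there is a q such that q-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We use the following consequence, proved in [1] and stated in this form in [2, Theorem 2].

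**Theorem 6 (OR of Subset Sum [1, 2]).** *Assume SETH, and let $\theta,\varepsilon>0$. Given L Subset Sum instances, each with $O_{\theta,\varepsilon}(\log L)$ non-negative integers and target $O(L^\theta)$, one cannot decide in time $O(L^{1+\theta-\varepsilon})$ whether at least one is solvable.*

A chain-like model can select one instance and add up a subset of its numbers. To involve the width, we let the model also keep the running sum modulo $k^\ell$ and prescribe its final value. This adds about $\ell$ to the width and divides the number of candidate costs by $k^\ell$.

**Theorem 7 (lower bound).** *Assume SETH. Fix an integer $k\ge2$ and reals $\alpha\ge0$, $\gamma>0$ and $0<\varepsilon<1$. No algorithm solves the m-best task in time $O((nk^wm)^{1-\varepsilon})$, given an ordering of induced width at most w. This holds even for models with $O(n)$ functions of arity at most five, integer costs bounded by $n^{O(1)}$, and*

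$$k^w=n^{\alpha+o(1)},\qquad m=n^{\gamma+o(1)}.$$

*For $\alpha=0$ one may take $w=6$.*

The proof is in Appendix C. The statement extends to randomized algorithms if SETH is assumed for them. In particular, it excludes time $\phi(w)\cdot\tilde O(n+m)$ for every function $\phi$.

## 7 Related Work

**Schemes that allow repeated costs.** Lawler's method [17] and its junction-tree version by Nilsson [18] list assignments in order of cost. Bucket elimination followed by best-first search does so with one elimination pass and $\tilde O(n)$ further time per assignment for fixed k [12]. Eppstein and Kurz [10] obtain the m best values, with repetitions, in time $O(n+m\log n)$ for monadic second-order problems of bounded treewidth. Such schemes may list exponentially many assignments before the cost changes. Theorem 7 shows that, under SETH, their bounds have no counterpart for distinct costs.

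**Schemes for distinct costs.** The task and its semiring are taken from [13]. Without AND nodes, merging shifted lists already takes $\tilde O(Nm)$ time. One can remove the AND nodes by converting a tree decomposition into a path decomposition, but this gives time $n^{O(w\log k)}m$. Kumabe, Maehara and Sin'ya [16] avoid convolutions in tree knapsack problems by a heavy-light recursion. There too the exponent of n grows with the number of transitions. In Theorem 4 the exponents of n, $k^{w+1}$ and m are all one.

**Restricted sumsets.** Bringmann and Nakos [6] introduced top-k convolution and its computation by rectangle coverings. Fischer [11] extended their exponent 4/3 to real inputs. Lemma 1 is a rectangle covering in their sense. Its closest precursor is their Theorem 2.13, which allows the threshold to be exceeded by a fixed factor and pays for all the additional sums. Our covering stays below the threshold and omits some sums instead.

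Bringmann and Nakos also construct instances on which every complete rectangle covering costs $\Omega(m^{1.047})$. That barrier does not apply to our algorithm, which never requires a complete combination. For Subset Sum, where the items are independent, the dependence on n can be made sublinear [5]. Under SETH, Theorem 7 excludes this for models of width six.

**Arithmetic circuits.** Descending into the larger factor of a product, so that the other factor has at most half the degree, is the idea behind the depth reductions of Hyafil [14] and of Valiant, Skyum, Berkowitz and Rackoff [19]. We apply it with cost in place of degree. Combining all contexts of a node in one downward pass is familiar from bucket-tree propagation and from reverse differentiation [3]. Our contribution is to connect these ideas to output-sensitive sumsets through Definition 3 and Lemma 3.

## 8 Conclusions

We showed that the m best distinct costs can be found with near-linear work in m per bucket-table entry, however many ties there are. For integer costs, the weights of these levels take the same expected number of ring operations. For fixed domain size, the bound is optimal up to subpolynomial factors under SETH.

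The results are worst-case bounds, and we have not implemented the algorithms. Theorem 3 holds for every implementation of Definition 3, including the exact operator. An implementation can therefore start each combination with best-first search, and switch to sumsets only when ties make the search too long.

## A Recovering Solutions in Theorem 4

With each element of $\lambda(g)$ and $\pi(g)$ we store the arc and the elements from which it was formed. The only difficulty is to find, for every z in a computed sumset $A+B$, one $a\in A$ with $z-a\in B$. We use the standard sampling method for witnesses.

Number the elements of A from zero in binary. For each $i=1,\dots,\lceil\log_2|A|\rceil+1$, sample $A'\subseteq A$ by keeping each element independently with probability $2^{-i}$. For each bit position, compute the sumset of B with those elements of $A'$ whose number has this bit set. The pattern of membership of z in these sumsets spells a number. If this is the number of an element a with $z-a\in B$, record a.

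Suppose that z has d representations, and consider the i with $2d\le2^i<4d$. Exactly one representation survives with probability at least $d2^{-i}(1-d2^{-i})\ge1/8$, and it is then recorded. Thus $O(\log|A+B|+1)$ repetitions suffice in expectation for all z. Every sumset used is contained in $A+B$, so the expected time is $\tilde O(|A+B|)$. By Lemma 1(3), this adds up to $\tilde O(m)$ over the rectangles of the returned set $R(t_i)$.

Now follow the records backward from $v\in\pi(\top)$. They give a path from the root to $\top$. At each AND node on the path they give an element of $\lambda(h)$ for the other child h, whose records unfold into a solution tree below h. Together these form a solution tree of cost v. It has $O(n)$ arcs, so all m solutions are produced in $\tilde O(nm)$ further time. □

## B Proof of Theorem 5

First compute $\Delta$ by Theorem 4, so that $|S\cap[0,\Delta]|\le m$. We store a polynomial as a list of exponents and coefficients, and never delete a term because its coefficient is zero. The *support* is the set of stored exponents. The support of a product is the sumset of the supports.

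**Multiplication.** We claim that a product whose support Z satisfies $Z\subseteq[0,\Delta]$ and $|Z|\le m$ can be computed in expected time $\tilde O(m)$. The method is the usual hashing modulo a prime.

Find Z by Theorem 1. Choose q uniformly among the first $2m\lceil\log_2(\Delta+2)\rceil$ primes, so that $q=\tilde O(m)$. Multiply the two polynomials modulo $\xi^q-1$, which takes $O(q\log q\log\log q)$ operations over any ring [7]. This reveals the coefficient of every $z\in Z$ that is alone in its residue class.

A nonzero difference of two elements of Z has at most $\log_2(\Delta+2)$ prime factors. Each z is therefore alone with probability at least 1/2. Repeating until all coefficients are known takes $O(\log m+1)$ rounds in expectation, which proves the claim.

**Upward pass.** Let $o(g)$ be the least cost of a path from the root to g, and put $\beta_g=\Delta-o(g)$. The other children of the AND nodes on this path can be completed at cost zero. Hence $o(g)+S(g)\subseteq S$, and

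$$|S(g)\cap[0,\beta_g]|\le m.\tag{4}$$

For an OR arc $e=(g,h)$ we have $\beta_h\ge\beta_g-\delta_e$. For a child h of an AND node g we have $\beta_h\ge\beta_g$. Normalization also gives $o(\top)=0$.

We compute $L_g=[F_g]_{\beta_g/2}$ for all g, starting with $L_\top=1$. If $\beta_g<0$, then $L_g=0$. Otherwise, at an OR node,

$$L_g=\Bigl[\sum_{e=(g,h)}p_e\xi^{\delta_e}L_h\Bigr]_{\beta_g/2},$$

because $\beta_g/2-\delta_e\le\beta_h/2$. At an AND node,

$$L_g=\Bigl[\,[L_{h_1}]_{\beta_g/2}\cdot[L_{h_2}]_{\beta_g/2}\Bigr]_{\beta_g/2}.$$

The support of the untruncated product lies in $S(g)\cap[0,\beta_g]$. By (4) and the claim, the pass takes expected time $\tilde O(Nm)$.

**Downward pass.** We maintain polynomials $Q_g$ with the invariants

$$F_{root}\equiv\sum_gQ_gF_g,\tag{5}$$

$$\mathrm{supp}(Q_g)\subseteq[o(g),\Delta],\qquad\mathrm{supp}(Q_g)+S(g)\subseteq S.\tag{6}$$

By (6), each $Q_g$ has at most m terms. Initially $Q_{root}=1$ and all other lists are empty. We process the nodes $g\ne\top$, parents before children, and empty $Q_g$ after processing it.

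At an OR node, add $[p_e\xi^{\delta_e}Q_g]_\Delta$ to $Q_h$ for each arc $e=(g,h)$. This preserves (5) by the definition of $F_g$. It preserves (6) because $o(h)\le o(g)+\delta_e$ and $\delta_e+S(h)\subseteq S(g)$.

At an AND node, write $Q_g=\sum_jQ^{(j)}$ according to the $\Delta$-partition of its support (Definition 4). The numbers $\rho_j$ are non-negative integers that decrease geometrically, so there are $O(\log(\Delta+2))$ parts. By (6), $\rho_j\le\beta_g\le\beta_{h_i}$ for $i=1,2$. Hence

$$G_j=[F_{h_1}]_{\rho_j/2}\quad\text{and}\quad H_j=[F_{h_2}]_{\rho_j/2}$$

can be read from $L_{h_1}$ and $L_{h_2}$. For each j, put $P_j=[Q^{(j)}H_j]_{\Delta-\rho_j/2}$ and make three updates:

- add $P_j$ to $Q_{h_1}$;
- add $Q^{(j)}G_j$ to $Q_{h_2}$;
- subtract $P_jG_j$ from $Q_\top$.

Lemma 3 shows that (5) is preserved.

By Lemma 1(2), the products $Q^{(j)}H_j$ and $Q^{(j)}G_j$ have no exponent above $\Delta$. The exponents of $P_jG_j$ are at most $(\Delta-\rho_j/2)+\rho_j/2=\Delta$. All these exponents are at least $o(g)$, which is at least each of $o(h_1)$, $o(h_2)$ and $o(\top)$. This gives the first part of (6). The second part follows from

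$$\mathrm{supp}(Q_g)+S(h_1)+S(h_2)\subseteq S.$$

In particular, all three products are supported in $S\cap[0,\Delta]$. By the claim, the node takes expected time $\tilde O(m)$.

At the end only $Q_\top$ remains, and (5) and (6) give $Q_\top=[F_{root}]_\Delta$. The expected time is $\tilde O(Nm)$ in total, and Proposition 1 yields the theorem. □

## C Proof of Theorem 7

Apply Theorem 6 with $\theta=\alpha+\gamma$ and with $\varepsilon'=\min(\varepsilon,\theta)/2$ in place of $\varepsilon$. Let instance i have numbers $a_{i,1},a_{i,2},\dots$ and target $T_i$. Choose an integer $T=\Theta(L^\theta)$ that is at least every $T_i$, and discard numbers larger than T. Set

$$a_{i,0}=T-T_i,\qquad\ell=\lfloor\alpha\log_kL\rfloor,\qquad m=\lfloor T/k^\ell\rfloor+1,\qquad w=\ell+6.$$

Each constraint below is a function that costs 0 when satisfied and $T+1$ when violated.

**Selecting a subset.** For each item $(i,j)$ with $j\ge0$, introduce a binary variable $y_{i,j}$ with cost $a_{i,j}y_{i,j}$. Introduce binary variables $u_0,\dots,u_L$, and impose

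$$u_0=0,\qquad u_L=1,\qquad u_i=u_{i-1}+y_{i,0},\qquad y_{i,j}\le y_{i,0}.$$

These constraints select exactly one instance i and a subset of its numbers. The cost is T precisely when this subset sums to $T_i$.

**Keeping the residue.** This part is omitted if $\ell=0$. Number the items $e=1,\dots,E$ lexicographically, and write $a[p]$ for digit p of a in base k. For $0\le p<\ell$, introduce digits $d_{0,p},\dots,d_{E,p}\in\{0,\dots,k-1\}$. For each item, introduce binary carries $c_{e,0},\dots,c_{e,\ell}$. Impose $d_{0,p}=0$, $d_{E,p}=T[p]$, $c_{e,0}=0$, and

$$d_{e,p}+k\,c_{e,p+1}=d_{e-1,p}+a_e[p]\,y_e+c_{e,p}.$$

This is addition with carries. The constraints can be satisfied exactly when $\sum_ea_ey_e$ is congruent to T modulo $k^\ell$.

An assignment of cost at most T violates no constraint. Its cost is therefore one of the m integers in $[0,T]$ congruent to T modulo $k^\ell$. Hence T is among the m best distinct costs if and only if some instance is solvable.

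**Width.** For an item $e=(i,j)$ and a position p, form the bag

$$\{u_{i-1},u_i,y_{i,0},y_e,c_{e,p},c_{e,p+1}\}\ \cup\ \{d_{e,0},\dots,d_{e,p}\}\ \cup\ \{d_{e-1,p},\dots,d_{e-1,\ell-1}\}.$$

If $\ell=0$, use one bag per item, containing the first four variables. List the bags lexicographically. Every scope lies in a bag, and every variable occupies consecutive bags. Each bag has at most $\ell+7$ variables. Ordering the variables by first appearance thus gives induced width at most $\ell+6=w$.

**Time.** We have $L\le n=O(L\log^2L)$, $k^w=\Theta(L^\alpha)$ and $m=\Theta(L^\gamma)$. The model has $O(n)$ functions of arity at most five and is built in time $\tilde O(L)$. The assumed algorithm would decide the L instances in time

$$\tilde O\bigl(L+L^{(1+\theta)(1-\varepsilon)}\bigr)=O\bigl(L^{1+\theta-\varepsilon'}\bigr),$$

contradicting Theorem 6. □
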